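# Trunks: Optimal Sparse Decision Trees in Polynomial Memory and a Tight Time–Memory Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact solvers for sparse Decision Trees (DTs) owe their speed to a memo of subproblems, which can grow exponentially with the number $q$ of features. Dropping the memo multiplies the worst-case running time by a factorial. We determine how much of this loss is necessary. Our algorithm, **Trunks**, finds an optimal sparse DT in polynomial memory. On $n$ examples with a fixed number of categories per feature, its running time is $(\log n)^{(1+o(1))q}$ up to polynomial factors, against $2^{\Theta(q\log q)}$ for memo-free search. It also matches the guarantee of the AO\* algorithm Branches up to a single-exponential factor whenever that guarantee limits the search depth. We then prove three lower bounds. No search order or eviction rule removes the factorial from a Branches-type search with polynomial memory. For DTs with $s\ge q$ splits, the fastest pure dynamic program with $M\ge q^2$ registers takes time $\tau^{(1\pm o(1))q}$, where $\tau=2+\min\{\log(s/q),\,q/\log M\}$. Finally, any polynomial-memory algorithm with running time $(\log n)^{o(q)}\,\mathrm{poly}(n,q)$ would refute a conjecture of Allender et al. on satisfiability.

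## 1. Introduction

A DT is only interpretable when it is small. The *sparsity problem* therefore asks for a DT that maximises accuracy minus a penalty $\lambda$ per split. The problem is NP-hard, but Dynamic Programming (DP) solves many practical instances. Its advantage comes from one observation: the $h!$ orders in which $h$ tests can be made all lead to the same subproblem, which can be solved once and stored.

The stored subproblems then become the bottleneck. Chaouki et al. (2025) motivate their algorithm Branches by this tension. Depth-First Search (DFS) saves storage but is slow on deep problems, while Best-First Search (BFS) is better informed but can exhaust memory. They leave hybrid strategies to future work. A recent extension of Branches does run out of memory on its two largest datasets (Schwartz et al., 2026).

This paper asks how fast the sparsity problem can be solved with a given amount of memory.

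We first show that the factorial can be avoided in polynomial memory (Theorems 3 and 4). Trunks guesses which tests lie on a segment of the heaviest path of the DT, and orders them by divide and conquer. When $n$ is polynomial in $q$, this lowers the running time from $2^{\Theta(q\log q)}$ to $2^{O(q\log\log q)}$. No hybrid of BFS and DFS built on the bounds of Branches can do the same (Theorem 5).

We then show that the remaining logarithm belongs to the problem. For pure DP, we determine the entire time–memory trade-off unconditionally, including the leading constant in the exponent (Theorem 6). For arbitrary algorithms, we prove a matching conditional bound (Theorem 7).

## 2. Related Work

**Search with a memo.** DL8 (Nijssen & Fromont, 2007), DL8.5 (Aglin et al., 2020) and MurTree (Demirović et al., 2022) combine DFS with a cache. OSDT (Hu et al., 2019), GOSDT (Lin et al., 2020) and Branches use BFS. Van der Linden et al. (2026) compare eighteen search strategies empirically.

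**Search with little memory.** Aglin et al. (2022) evict cache entries and recompute them when needed. Blossom (Demirović et al., 2023) uses no cache. To our knowledge, no earlier exact algorithm for the sparsity problem avoids the factorial in polynomial memory. Ehrenfeucht & Haussler (1989) exploit, as we do, the fact that a path can enter the smaller subtree only logarithmically often. Their algorithm finds a consistent DT that need not be smallest. Blanc et al. (2020) learn DTs in polynomial memory, approximately and under the uniform distribution.

**Time–memory trade-offs.** For problems whose solutions are permutations, the midpoint recursion of Savitch (1970) gives single-exponential time in polynomial space (Gurevich & Shelah, 1987). Koivisto & Parviainen (2010) study intermediate amounts of memory. We combine this recursion with heavy paths (Sleator & Tarjan, 1983). DTs differ from permutations because every feature can be reused in both subtrees, and Theorem 6 shows that this difference has a cost.

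**Lower-bound tools.** Theorem 5 uses nested time intervals, as in pebbling (Lengauer & Tarjan, 1982). Theorem 6 uses the derivation trees of Jerrum & Snir (1982) and the three-subtree argument for pathwidth (Ellis et al., 1994). Its counting of memory snapshots is in the spirit of Beame et al. (2012). Theorem 7 uses write-once memory codes (Rivest & Shamir, 1982) and the standard encoding of hitting sets by DTs (see Ordyniak & Szeider, 2021).

## 3. Problem Formulation

We follow the notation of Chaouki et al. (2025). There are $n$ labelled examples and $q\ge2$ categorical features, each with between $2$ and $C$ categories. The penalty $\lambda\in(0,1)$ is rational. Logarithms are in base $2$.

### 3.1 Branches and sub-DTs

A *branch* $l$ is a conjunction of clauses $X^{(i)}=j$ on distinct features. The empty branch is the root $\Omega$. Splitting $l$ on an unused feature $i$ gives the children $\mathrm{Ch}(l,i)$, one per category. An *$h$-extension* of $l$ is a branch obtained by adding $h$ clauses.

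Let $P(l)$ be the fraction of examples that lie in $l$. Let $H(l)$ be the fraction that lie in $l$ and belong to its majority class. A *sub-DT* $T$ rooted in $l$ is the set of leaves obtained from $l$ by $\mathcal S(T)$ successive splits. Its objective is
$$H_\lambda(T)=\sum_{l'\in T}H(l')-\lambda\,\mathcal S(T).$$
A DT is a sub-DT rooted in $\Omega$, and we seek a DT $T^*$ of maximum objective. The best objective $V^*(l)$ of a sub-DT rooted in $l$ satisfies
$$V^*(l)=\max\Big\{H(l),\ \max_i\Big(-\lambda+\sum_{l'\in \mathrm{Ch}(l,i)}V^*(l')\Big)\Big\}.\tag{1}$$
The *Purification Bound* on $V^*(l)$ is $\max\{H(l),P(l)-\lambda\}$, or $H(l)$ if $l$ uses every feature.

### 3.2 The guarantee with a memo

Define
$$\sigma=\big\lfloor (1-H_\lambda(T^*))/\lambda\big\rfloor,$$
so that $\mathcal S(T^*)\le\sigma\le1/\lambda$. The problem-dependent complexity theorem of Chaouki et al. bounds the number of branches that their algorithm evaluates by
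$$\Gamma=\sum_{h=0}^{\min\{\sigma-1,\,q\}}(q-h)\,C^{h+1}\binom qh .$$
Branches stores every branch it evaluates. If $1\le\sigma\le q$, the last term gives $\Gamma\ge C^\sigma\binom q\sigma$.

### 3.3 Two models of limited memory

**Bellman searches.** A Bellman search with memory $M$ holds at most $M$ records $(l,v)$, each asserting $V^*(l)\le v$. It starts with none and may delete records freely. A step adds a record $(l,v)$, provided that $v$ is at least one of the following:

- the Purification Bound of $l$;
- the right-hand side of (1), evaluated on stored records for all children of $l$.

The search ends when it holds $(\Omega,H_\lambda(T^*))$. The order of steps may depend on the data in any way. A solver that keeps running maxima or per-action bounds fits this model after multiplying $M$ by $qC$, since it can keep the children's records instead. Similarity bounds are not covered.

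**Pure programs.** Here the features are binary. The input is an arbitrary real score $z(l)$ for each branch, and $z(T)=\sum_{l\in T}z(l)$. Taking $z=H-\lambda$ gives the sparsity objective up to a constant.

A pure program with $M$ registers is a fixed sequence of instructions. Each instruction writes to a register an input, a constant, or the maximum or sum of two registers. This is the usual tropical-circuit model of DP (Jukna, 2015) with a memory limit. It permits any choice of subproblems, but no data-dependent pruning. The program is *correct for $s$ splits* if, for every input,
$$\max_{\mathcal S(T)\le s}z(T)\ \le\ \text{output}\ \le\ \max_T z(T).\tag{2}$$
Both the size-constrained optimum and the unconstrained optimum satisfy (2).

## 4. The Algorithm: Trunks

Consider a sub-DT with at most $m$ splits. Its *trunk* is the path that starts at its root and keeps entering a subtree with more than $m/2$ splits. Every subtree hanging from the trunk has at most $m/2$ splits. The algorithm exploits this with two mutually recursive procedures. $\mathrm{Seek}(l,m)$ searches below $l$ with budget $m$, and $\mathrm{Link}$ orders the clauses of a trunk. All proofs are in the appendices.

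### 4.1 Linking two branches

Let $l'$ be an $h$-extension of $l$. Define $\mathrm{Link}(l,l',m)$ as follows.

- If $h=0$, return $0$.
- If $h=1$ and $l'\in\mathrm{Ch}(l,i)$, return $-\lambda+\sum_{l''\in\mathrm{Ch}(l,i)\setminus\{l'\}}\mathrm{Seek}(l'',m)$.
- If $h\ge2$, return the maximum of $\mathrm{Link}(l,l'',m)+\mathrm{Link}(l'',l',m)$ over all $l''$ obtained by adding $\lceil h/2\rceil$ of the $h$ new clauses to $l$.

**Proposition 1.** *For $h\ge1$, $\mathrm{Link}(l,l',m)$ is the maximum of $\sum_{j=1}^h\mathrm{Link}(l_{j-1},l_j,m)$ over all paths $l=l_0,\dots,l_h=l'$ that add one clause at a time. It calls $\mathrm{Seek}$ at most $(C-1)4^{h-1}$ times, not counting calls nested inside $\mathrm{Seek}$.*

### 4.2 The search strategy

Guessing a whole trunk can be wasteful. A subtree hanging near the top is recomputed for every guess about the bottom, and it still has almost all features available. We therefore guess at most $b$ clauses at a time, where $b\in\{1,2,\dots,\infty\}$.

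> $\mathrm{Seek}(l,m)$:
>
> 1. Set $v\leftarrow H(l)$. If $m=0$, return $v$. Otherwise let $m'=\lfloor m/2\rfloor$.
> 2. For each $0\le h\le\min\{b,\lceil m/2\rceil-1\}$ and each $h$-extension $l'$ of $l$:
>    - If $h=b$, set $w\leftarrow\mathrm{Seek}(l',m)$.
>    - If $h<b$, set $w\leftarrow\max_i\big(-\lambda+\sum_{l''\in\mathrm{Ch}(l',i)}\mathrm{Seek}(l'',m')\big)$, skipping $l'$ if it has no unused feature.
>    - Set $v\leftarrow\max\{v,\ \mathrm{Link}(l,l',m')+w\}$.
> 3. Return $v$.

**Proposition 2.** *Every sub-DT $T$ rooted in $l$ with at most $m$ splits satisfies $H_\lambda(T)\le\mathrm{Seek}(l,m)\le V^*(l)$.*

Trunks computes $v_s=\mathrm{Seek}(\Omega,s)$ for $s=0,1,2,\dots$ and stops when $v_s>1-\lambda(s+1)$ or $s=n-1$. In a round with $s\le q$ it uses $b=\infty$. In a round with $s>q$ it sets
$$R=\log\frac{4s\log C}{q},\qquad x=R\log(CR),\qquad b=\lfloor q/x\rfloor.\tag{3}$$
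If this gives $b=0$, it replaces Seek by the plain recursion (1).

After the last round, Trunks builds the DT from the root downwards. At each branch it takes an action that maximises (1), with $\mathrm{Seek}(\cdot,s)$ in place of $V^*$ on the children.

**Theorem 3 (Optimality).** *Trunks stops by round $\min\{\sigma,n-1\}$ and returns an optimal DT. It uses polynomial memory, and its recursion stack holds $O(q\log q)$ branches and values.*

**Theorem 4 (Complexity).** *Let $s=\min\{\sigma,n-1\}\ge1$. Up to a factor polynomial in the input size, the running time of Trunks is at most*

1. *$(16eqC/s)^s$ if $s\le q$. In particular, it is at most $44^\sigma\,\Gamma$ whenever $\sigma\le q$.*
2. *$\big(c\,CR\log(CR)\big)^q$ if $s>q$, where $R$ is given by (3) and $c$ is an absolute constant.*

For fixed $C$, both bounds are at most $(\log n)^{(1+o(1))q}$ as $n\to\infty$.

*Table 1. Worst-case guarantees, omitting polynomial factors.*

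| Method | Memory | Time for $\sigma\le q$ | Time for $\sigma>q$, $C=2$ |
|---|---|---|---|
| Branches | $\Gamma$ | $\Gamma$ | $3^q$ |
| DFS without a memo | polynomial | $\sigma!\,\Gamma$ | $q!\,2^q$ |
| Trunks | polynomial | $44^\sigma\,\Gamma$ | $(\log n)^{(1+o(1))q}$ |

## 5. Lower Bounds

**Hybrids of BFS and DFS.** The first bound shows that better management of the memo cannot reproduce Theorem 4.

**Theorem 5 (Bellman searches).** *Let $q\ge8$ be a multiple of $4$. There is an instance with $q$ binary features, $q$ distinct examples and $\sigma=q/4$ on which every Bellman search with memory $M$ takes at least*
$$\Big(\frac{3q}{8k}\Big)^{\sigma-1-k}$$
*steps, provided that $k=\lceil\log(8M)\rceil\le\sigma-1$.*

For polynomial $M$ this is $(\sigma!)^{1-o(1)}$. Trunks solves the same instance in time $2^{O(q)}$.

**All pure programs.** Trunks escapes Theorem 5 because Link solves subproblems indexed by two branches. The next theorem shows that no further choice of subproblems improves the leading term of the exponent.

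**Theorem 6 (The trade-off).** *There are constants $c_1,c_2>0$ with the following property. Let $q$ be sufficiently large, $s\ge q$, $M\ge q^2$, and*
$$\tau=2+\min\Big\{\log\frac sq,\ \frac q{\log M}\Big\}.$$
*The length $N$ of the shortest pure program with $M$ registers that is correct for $s$ splits satisfies*
$$\Big(\frac{c_1\,\tau}{\log\tau}\Big)^q\ \le\ N\ \le\ \big(c_2\,\tau\log\tau\big)^q .$$

Thus $N=\tau^{(1\pm o(1))q}$ as $\tau\to\infty$. Single-exponential time is possible exactly when the DTs have $O(q)$ splits or the memory is $2^{\Omega(q)}$. Increasing the memory from $q^2$ up to $2^{q/\log(s/q)}$ leaves $\tau$ unchanged.

**Arbitrary algorithms.** Consider CNF formulas of size $L$, given with a tree decomposition of width $w$ of their incidence graph. Allender et al. (2014) decide satisfiability in polynomial space and time $2^{O(w\log L)}$. They conjecture that time $2^{o(w\log L)}\mathrm{poly}(L)$ requires space $2^{\Omega(w)}$, for $w=\omega(\log L)$ and $w=O(L^{1-\varepsilon})$.

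**Theorem 7 (Reduction).** *For $w\ge\log L$, satisfiability of such formulas reduces in polynomial time to the sparsity problem with binary features, two classes, $L\le n\le L^{O(1)}$ and*
$$q=O\Big(\frac{w\log L}{\log\log L}\Big).$$
*Hence a polynomial-memory algorithm for the sparsity problem with running time $(\log n)^{o(q)}\mathrm{poly}(n,q)$ would refute the conjecture.*

The reduction treats the set of features tested along a path as a write-once memory. A block of $O(r)$ such features can be rewritten $r$ times, storing about $\log r$ bits each time. With $r=\Theta(\log L)$, this saves the factor $\log\log L$.

We know of no refutation of the conjecture, although recent subexponential algorithms for sparse 3-SAT call for caution (see Strassle & Subercaseaux, 2026). Theorems 3–6 do not depend on it.

## 6. Conclusion and Future Work

Optimal sparse DTs can be found without an exponential memo and without the factorial cost of recomputation. For large DTs, the price of polynomial memory is roughly a factor $\log(s/q)$ per feature, and pure DP cannot avoid it.

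These results are asymptotic, and we report no experiments. The factor $44^\sigma$ only drops below $\sigma!$ when $\sigma$ exceeds about one hundred. A practical version would need smaller constants and pruning inside Link. It also remains to close the factor $\log^2\tau$ between the two bases in Theorem 6, and to extend Theorem 7 to the whole range of memory.

## Appendix A. Proofs for Section 4

Every call of Seek made below $\mathrm{Seek}(l,m)$ is on a strictly longer branch, so the recursion terminates.

**Proof of Proposition 1.** A path from $l$ to $l'$ consists of a choice of its first $\lceil h/2\rceil$ clauses and an independent ordering of each half. The first claim follows by induction on $h$.

Let $G(h)$ count the one-step Links that are evaluated. Then $G(1)=1$ and
$$G(h)=\binom h{\lceil h/2\rceil}\big(G(\lceil h/2\rceil)+G(\lfloor h/2\rfloor)\big).$$
We show $G(h)\le4^{h-1}$ by induction. For even $h$, both factors are at most $2^{h-1}$. For odd $h\ge3$, they are at most $\frac38 2^h$ and $\frac58 2^h$, and $\frac{15}{64}<\frac14$. Each one-step Link calls Seek at most $C-1$ times. ∎

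**Proof of Proposition 2.** We use induction on the number of unused features. By Proposition 1, every candidate value is the objective of a sub-DT rooted in $l$. This gives the upper bound.

The lower bound is immediate if $T=\{l\}$. Otherwise, walk down $T$ from $l$. Move to a child whose subtree has more than $m'$ splits, as long as there is one and fewer than $b$ moves have been made. Suppose the walk ends at $l'$ after $h$ moves.

If $h\ge1$, the subtree at $l'$ has more than $m'$ and at most $m-h$ splits. Hence $h\le m-m'-1=\lceil m/2\rceil-1$, which also holds when $h=0$. So the loop considers $l'$.

Each subtree hanging from the walk has at most $m-(m'+1)\le m'$ splits. By induction and Proposition 1, $\mathrm{Link}(l,l',m')$ is at least the contribution of the walk and these subtrees to $H_\lambda(T)$.

If $h=b$, the subtree at $l'$ has at most $m$ splits. If $h<b$, then $l'$ is an internal node and each of its child subtrees has at most $m'$ splits. In both cases, induction shows that $w$ is at least the objective of the subtree at $l'$. ∎

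**Proof of Theorem 3.** In an optimal DT, every split has at least two children that contain examples, since otherwise removing the split would improve the objective. So every optimal DT has at most $n-1$ splits. A DT with more than $s$ splits has objective at most $1-\lambda(s+1)$. Under either stopping rule, every optimal DT therefore has at most $s$ splits.

If round $\sigma$ is reached, Proposition 2 gives $v_\sigma=H_\lambda(T^*)>1-\lambda(\sigma+1)$, and the algorithm stops.

Now let $l$ be a node of some optimal DT. By Proposition 2, Seek overestimates no action at $l$, and it evaluates exactly the action taken by that DT. The chosen action is therefore optimal, and its children are again nodes of an optimal DT. The construction visits at most $nC$ nodes and returns an optimal DT.

At most $q+1$ calls of Seek are nested, with $O(\log q)$ nested calls of Link between consecutive ones. Each call stores $O(1)$ branches, loop positions and values. A value is determined by a number of examples and a number of splits at most $C^q$, so it has polynomially many bits. ∎

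**Proof of Theorem 4.** It suffices to count the calls of Seek triggered by one call with budget $s$. The work per call is polynomial, there are polynomially many top-level calls, and for a suitable $c$ the stated bounds increase with $s$.

Let $f(a)=(4eqC/a)^a$, which increases on $[1,q]$. Fix a call with budget $m\ge1$ and put $a=\min\{b+1,\lceil m/2\rceil\}$. In both regimes below, $a\le q$.

There are at most $\binom qhC^h$ extensions by $h$ clauses, and $(q-h)\binom qh=(h+1)\binom q{h+1}$. By Proposition 1, the number of immediate subcalls with budget $\lfloor m/2\rfloor$ is at most
$$C^a\sum_{g=1}^a\binom qg\big(4^{g-1}+g\big)\ \le\ \tfrac12(4C)^a\sum_{g=1}^a\binom qg\ \le\ \tfrac12f(a).\tag{4}$$
Write $m_i=\lfloor s/2^i\rfloor$ and $d_i=m_i-m_{i+1}=\lceil m_i/2\rceil$. Sums and products below range over the $i$ with $m_i\ge1$.

*Case $s\le q$.* Here $b=\infty$, so (4) bounds the number of calls by $\prod_if(d_i)$. The numbers $d_i/s$ form a probability distribution. Gibbs' inequality with weights $2^{-(i+1)}$ gives
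$$\sum_id_i\log\frac s{d_i}\le\sum_i(i+1)d_i=\sum_im_i\le2s.$$
Therefore
$$\prod_if(d_i)\le(16eqC/s)^s.\tag{5}$$
If $\sigma\le q$, this is at most $(16eqC/\sigma)^\sigma\le44^\sigma C^\sigma\binom q\sigma\le44^\sigma\Gamma$.

*Case $s>q$.* If $b=0$, then $q<x$, and the plain recursion makes at most $e\,q!\,C^q\le e(Cx)^q$ calls. Otherwise $q/(2x)\le b\le q/x\le q/4$.

Let $N(m,u)$ be the largest number of calls triggered with budget $m$ and at most $u$ unused features. There are at most $A=(eqC/b)^b$ immediate subcalls that keep the budget $m$. Hence
$$N(m,u)\le f(a)\,N(\lfloor m/2\rfloor,u)+A\,N(m,u-b),$$
where the last term is absent if $u<b$, and $N(0,u)=1$. Induction gives
$$N(s,q)\le(2A)^{\lfloor q/b\rfloor}\prod_i2f\big(\min\{b+1,d_i\}\big),$$
because each term of the recurrence contributes at most half of a bound of this form.

The first factor is at most $(4eCx)^q$. At most $\log(s/b)\le R+\log x$ indices have $m_i>2b$, and each contributes at most $2f(2b)\le(8eCx)^{2b}$. There are at most $2b$ other indices. By (5), applied from the first of them, they contribute at most $(32eCx)^{2b}$ together.

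The logarithm of the product is thus at most
$$\frac{2q}{x}\,(R+\log x+1)\log(32eCx).$$
By (3), $\log x=O(R)$ and $\log(32eCx)=O(\log(CR))$, so this is $O(q)$. Hence $N(s,q)\le(cCx)^q$. ∎

## Appendix B. Proof of Theorem 5

The examples are the unit vectors of $\{0,1\}^q$, half in each class, and $\lambda=2/q$. In a DT with $t$ splits, the leaf containing the zero vector has at least $q/2-t$ examples of each class. The objective is then at most $1/2-t/q$. So the single leaf is optimal, with objective $1/2$, and $\sigma=q/4$.

**Tight records.** For a set $I$ of features, let $l_I$ be the branch that sets them all to $0$. Call a record $(l_I,v)$ *tight* if $v\le1/2+|I|/q$. The final record is tight.

Suppose $|I|<\sigma-1$. The Purification Bound of $l_I$ is at least $1-(|I|+2)/q>1/2+|I|/q$, so a tight record for $I$ must come from (1). For $i\notin I$, the child with $X^{(i)}=1$ has value $1/q$. The record used for $l_{I\cup\{i\}}$ therefore has value at most $v+1/q$, and is tight. Thus adding a tight record for $I$ requires stored tight records for all sets $I\cup\{i\}$.

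**Rich intervals.** Call a time interval *$j$-rich* if tight records for $2M$ distinct sets of size $j$ are added during it. We claim that if $j+k\le\sigma-1$, every $j$-rich interval contains at least $(3q/(8k))^k$ disjoint $(j+k)$-rich intervals.

Choose $I_0$ uniformly among $2M$ such sets. Add uniformly random new features one at a time to obtain $I_0\subset I_1\subset\dots\subset I_k$. For a fixed set $J$ of size $j+i$,
$$\Pr[I_i=J]\le\frac1{2M}\binom{j+i}i\Big/\binom{q-j}i\le\frac1{2M},$$
since $j+i\le q-j$. At most $M$ records are stored when the interval begins. So with probability at least $1/2$, none of $I_1,\dots,I_k$ has a record at that moment. In that event, induction along the chain shows that each of them receives a tight record during the interval.

The set $I_k$ takes any given value with probability at most $1/X$, where
$$X=\binom{q-j}k\ge\Big(\frac{3q}{4k}\Big)^k\ge8M.$$
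Hence at least $X/2$ sets of size $j+k$ receive tight records. The interval can then be cut into
$$\lfloor X/(4M)\rfloor\ge X/2^k\ge(3q/(8k))^k$$
rich intervals, which proves the claim.

The same conclusion holds for the entire run with $j=0$ and $I_0=\emptyset$, because memory starts empty. Applying it $\lfloor(\sigma-1)/k\rfloor$ times in succession proves the theorem. ∎

## Appendix C. Proof of Theorem 6

### C.1 Upper bound

With $z$ in place of $H$ and $0$ in place of $\lambda$, Seek is a pure program with $O(q\log q)\le M$ registers. Proposition 2 and the count of calls use no property of $H$. So this program is correct for $s$ splits and has length $(O(R\log R))^q$, where $R=2+\log(s/q)$.

It remains to obtain the same bound with $t=2+q/\log M$ in place of $R$. Let $x=c't\log t$, with the constant $c'$ large enough that $\log(4ex)/x\le1/(3t)$. Let $b=\lfloor q/x\rfloor$. If $b=0$, the plain recursion suffices.

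Otherwise, the number of extensions of a branch by at most $b$ clauses is at most
$$(2eq/b)^b\le(4ex)^{q/x}\le\min\{M^{1/3},2^q\}.$$
To evaluate a branch, evaluate its $b$-extensions recursively, then apply (1) upwards in a table of all these extensions. At most $q+1$ tables exist at once, and they fit in $M$ registers. There are at most $2(4ex)^q$ calls, each costing $2^{O(q)}$. ∎

### C.2 Lower bound

By decreasing $c_1$, we may assume that $\tau$ exceeds any fixed constant. Consider a correct program of length $N$.

**Step 1: each instruction has a fixed region.** A *derivation* of an instruction is a tree obtained by recursively keeping one operand of each maximum and both operands of each sum. It ends in instructions that load inputs or constants. The instruction computes the maximum, over its derivations, of the sum of the loaded values.

Scaling $z$ by a factor tending to infinity shows that (2) still holds when all constants are replaced by $0$. Consider the vector that counts how often a derivation of the output loads each branch. By the upper bound in (2) and the separating hyperplane theorem, it lies in the convex hull of the indicator vectors of DTs. It is integral, so it is one of those vectors. Thus every derivation of the output loads the leaves of a DT, once each.

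Conversely, let $T$ have at most $s$ splits. Set $z=1$ on its leaves and $z=-1$ elsewhere. The lower bound in (2) shows that some derivation loads exactly $T$.

Suppose an instruction $g$ occurs in a derivation of the output. We may substitute any other derivation of $g$ at that occurrence, and the loaded branches must still partition $\{0,1\}^q$. Hence the branches loaded by each derivation of $g$ partition the same set $Z(g)\subseteq\{0,1\}^q$. We call it the *region* of $g$.

**Step 2: a random DT.** Put
$$r=\lfloor\tau/2\rfloor-1,\qquad r'=\lceil r/\log r\rceil,\qquad \delta=\Big\lfloor\frac{q-2r}{r+r'}\Big\rfloor .$$
Then $4^rq\le s$, $M^r\le2^{q/2}$, $r\le q/(4\log q)$ and $\delta\ge1$. Designate $r$ pairs of features as *address bits* and $(r+r')\delta$ other features as *cells*. Any leftover features are set to $0$ in all points considered below.

Take the complete ternary tree with levels $0,\dots,r$, which we call the *skeleton*. Give each internal node $u$ a uniformly random list $I_u$ of $\delta$ distinct cells not used by its ancestors. Nodes at level $r$ get empty lists. Let $W_u$ be the union of the lists of $u$ and its ancestors.

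The DT $T$ acts as follows at an internal node $u$ of level $j$.

1. It tests the cells of $I_u$ in order. Outcome $1$ leads to a leaf, and outcome $0$ continues.
2. It tests address pair $j+1$. Outcome $00$ leads to a leaf, the *marker* of $u$. The other three outcomes lead to the children of $u$.

A node at level $r$ is a leaf of $T$ and is its own marker. The DT has at most $3^r(\delta+3)/2\le s$ splits.

**Step 3: a region reveals a list.** Let $\alpha_u$ be the address that leads to $u$, padded with zeros. The point $(\alpha_u,\mathbf0)$ lies in the marker of $u$.

Let $v$ be a child of $u$. Say that a set $Z$ *cuts* the edge $uv$ if it contains exactly one of $(\alpha_u,\mathbf0)$ and $(\alpha_v,\mathbf0)$. Let $Y(Z,uv)$ be the set of cells on which at least one of the functions $\mathbf1_Z(\alpha_u,\cdot)$ and $\mathbf1_Z(\alpha_v,\cdot)$ depends. Neither definition refers to the random lists.

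*Claim. If $Z$ is a union of leaves of $T$ and cuts $uv$, then $W_u\subseteq Y(Z,uv)\subseteq W_v$.*

At these two addresses, $T$ only tests cells of $W_v$. This gives the second inclusion.

For the first, let $c$ be the last cell of $I_u$, with unit vector $e_c$. The points $(\alpha_u,e_c)$ and $(\alpha_v,e_c)$ lie in the same leaf. Since $Z$ cuts $uv$, one of the two functions, say $\phi$, has $\phi(\mathbf0)\ne\phi(e_c)$. So $\phi$ depends on $c$. Every other $c'\in W_u$ is tested before $c$, so $\phi(e_{c'})=\phi(e_{c'}+e_c)$. Hence $\phi$ depends on $c'$ as well, which proves the claim.

**Step 4: many edges are cut at one time.** Suppose the nodes of a complete ternary tree of height $r\ge1$ are given distinct times. Say that an edge *crosses* $t$ if exactly one of its ends has time at most $t$. We show that for some $t$ there are $r$ crossing edges with distinct upper ends.

For $r=1$, take the earliest time. For $r>1$, induction gives times $t_1\le t_2\le t_3$ for the three subtrees. The first subtree has a node with time at most $t_2$, and the third has a node with time after $t_2$. The path between these nodes contains an edge that crosses $t_2$ and lies outside the second subtree. Add it to the $r-1$ edges of the second subtree.

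Now fix a derivation of the output that loads $T$. Give each skeleton node the time at which this derivation loads its marker, and take $t$ and $r$ edges as above.

For each edge, start at the load of its earlier marker. Follow the derivation upwards to the last instruction $g$ executed by time $t$. The value of $g$ is read after time $t$, so it occupies a register just after step $t$. Its region is a union of leaves of $T$ that includes the earlier marker and excludes the later one. So this region cuts the edge.

**Step 5: counting snapshots.** A *snapshot* is a time together with a list of $r$ registers. There are at most $NM^r$ snapshots. Each determines $r$ instructions, namely those whose values the registers then hold.

Say that a snapshot *serves* $T$ if these instructions have regions that are unions of leaves of $T$ and that together cut $r$ edges with distinct upper ends. By Step 4, every outcome $T$ is served by some snapshot.

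Fix a snapshot that serves at least one outcome. Fix $r$ such edges and a region cutting each. By Step 3, we obtain $r$ distinct nodes $u$ and fixed sets $Y_u$ such that every served outcome has $W_u\subseteq Y_u$. If $u$ has level $j$, then $|Y_u|\le(j+2)\delta$.

Reveal the lists one at a time in breadth-first order. For $W_u\subseteq Y_u$ to hold, the $j\delta$ cells of the ancestors of $u$ must lie in $Y_u$. The list $I_u$ must then fall within at most $2\delta$ of the at least $r'\delta$ available cells. This has conditional probability at most $(2/r')^\delta$. A union bound over snapshots gives
$$1\le NM^r(2/r')^{\delta r}.$$

Finally, $\delta r\ge q-3r-qr'/r\ge q-3q/\log r$. Since $1\le r'/2\le r$,
$$N\ \ge\ 2^{-q/2}\,(r'/2)^q\,2^{-3q}\ \ge\ (r'/32)^q .$$
As $r'=\Omega(\tau/\log\tau)$, this proves the lower bound. ∎

## Appendix D. Proof of Theorem 7

### D.1 Preparing the formula

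We may assume $w=O(L)$. We first make the standard conversion to a 3-CNF formula in which the variables of each clause lie in a common bag.

Make the decomposition binary. For each clause and each node whose bag contains it, introduce a flag variable. Require that this flag implies either a flag of the same clause at a child, or a literal of the clause whose variable is in the bag. Assert the topmost flag of each clause. Add to each bag the flags of its node and of its children. Then break each new clause into 3-clauses, placing its $O(w)$ auxiliary variables in a separate pendant copy of the bag. The result $\varphi$ is equisatisfiable with the original formula, has polynomial size, and has bags of size $O(w)$.

A tree decomposition of width $k$ can be transformed in polynomial time into a binary one of logarithmic depth and width at most $3k+2$ (Bodlaender, 1988). Apply this and pad with empty bags. We obtain a complete binary tree of depth $r$, with $\log L\le r=O(\log L)$ and an empty root bag. Its nodes are the binary strings $u$ of length $|u|\le r$.

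### D.2 Write-once memory

Let $p=2r+3$. A *block* consists of $p$ cells indexed by $\mathbb Z_p$. A subset of a block encodes the lowest $\lfloor\log p\rfloor$ bits of its sum modulo $p$.

Every residue is the sum of $r+1$ pairwise disjoint pairs of distinct cells. So a subset of at most $r$ cells can be made to encode any desired string by adding exactly two cells.

Take two *banks*, numbered $0$ and $1$. Each has $\beta=O(w/\log r)$ blocks, enough to encode an assignment to any bag. At a node $u$ of depth $j\ge1$, we read bank $j\bmod2$ as an assignment to the bag of $u$. We read the other bank as an assignment to the bag of its parent.

The *quota* at depth $j$ of a block in bank $y$ is $2\,|\{1\le i\le j: i\equiv y \pmod 2\}|$. The quotas of all blocks sum to $2\beta j$.

Define a family $\mathcal F_u$ of sets of cells, empty at the root. For other nodes it has two kinds of members.

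- **Quotas.** For each block with quota $k>0$, include all its subsets of size $p-k+1$. A set meets all of these exactly when it has at least $k$ cells in the block.
- **Checks.** A check at $u$ is either a clause of $\varphi$ contained in the bag of $u$, or the equality of the two readings of a variable shared with the parent's bag. A check reads a union $U$ of at most three blocks. Include $U\setminus Z$ for every $Z\subseteq U$ that fills these blocks exactly to quota and fails the check.

Each family has size $\mathrm{poly}(L)\,2^{3p}=\mathrm{poly}(L)$. Every hitting set of $\mathcal F_u$ has at least $2\beta|u|$ cells. A set of exactly that size is a hitting set if and only if it fills every block exactly to quota and passes every check.

**Lemma 8.** *The formula $\varphi$ is satisfiable if and only if there are hitting sets $W_u$ of $\mathcal F_u$ with $|W_u|=2\beta|u|$ and $W_u\subseteq W_v$ whenever $v$ is a child of $u$.*

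*Proof.* Given a satisfying assignment, work from the root downwards. At depth $j$, add two cells to each block of bank $j\bmod2$ so that it encodes the assignment to the current bag.

Conversely, consider a node of depth $j\ge1$ and its parent. Bank $(j-1)\bmod2$ has the same quotas at both nodes, so inclusion forces it to have the same contents. The checks then show that adjacent bags agree on shared variables and that all clauses hold. The bags containing any one variable form a connected subtree, so these local assignments combine into a satisfying assignment. ∎

### D.3 The dataset

The features are the $2\beta p$ cells and $a=2r+3$ address bits. The address bits form $r$ pairs, followed by three padding bits. Thus $q=O(w\log L/\log\log L)$.

For a node $u$ of depth $j$, let $P_u$ be the subcube of addresses whose $i$th pair equals $(u_i,u_i)$ for all $i\le j$. Let $D_j=\bigcup_{|u|=j}P_u$. The *owner* of an address is the deepest $u$ whose subcube contains it.

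An address is *even* if it has an even number of ones. Each $P_u$ of depth $j$ contains $\pi_j=2^{2(r-j)+2}\ge4$ even addresses. Every node owns an even address.

Set
$$B=2(2^a-1)+\sum_{j=1}^r2\beta\,2^j(2+\pi_j).$$
The dataset has three kinds of examples.

- **Anchors.** For each address $\alpha$, take $B+1$ copies of $(\alpha,\mathbf0)$. Their class is the parity of $\alpha$.
- **Probes.** For each even $\alpha$ with owner $u$ and each $F\in\mathcal F_u$, take $B+1$ copies of $(\alpha,\mathbf1_F)$. Their class is $1$.
- **Tolls.** For each address $\alpha$ and each cell $c$, take one copy of $(\alpha,e_c)$. Its class is the parity of $\alpha$.

Then $L\le n\le L^{O(1)}$. With $\lambda=2/n$, the *cost* $n(1-H_\lambda(T))$ of a DT is its number of errors plus twice its number of splits. We show that some DT has cost at most $B$ exactly when $\varphi$ is satisfiable. The tolls will penalise testing a cell too early, and the split penalty will penalise testing it too late.

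### D.4 From a satisfying assignment to a DT

Take the sets of Lemma 8. On reaching $P_u$, test one after another the cells of $W_u$ not yet tested. Outcome $1$ leads to a leaf predicting class $1$, and outcome $0$ continues.

Then test the next address pair. Outcomes $00$ and $11$ lead to the children of $u$. After any other outcome, or if $|u|=r$, test all remaining address bits and predict the parity.

There are $2^a-1$ address splits. All anchors and probes are classified correctly. Each node of depth $j\ge1$ has $2\beta$ cell splits, and each of these misclassifies $\pi_j$ tolls. There are no other errors, so the cost is $B$. Predicting majority classes can only lower it.

### D.5 From a DT to a satisfying assignment

**Lemma 9.** *Let $A$ be a subcube of addresses, let $1\le j\le r$, and let $k$ be the number of even addresses in $A\cap D_j$. Then*
$$2+\lfloor|A|/2\rfloor\ \ge\ (1+2/\pi_j)\,k,$$
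*with equality only if $A=P_u$ for some $u$ of depth $j$.*

*Proof.* Note that $1+2/\pi_j\le3/2$. The inequality is strict if $k\le1$. It is also strict if $k=2$, since then $|A|\ge4$. Suppose $k\ge3$.

If $A$ fixes the first $j$ pairs, then $A\subseteq P_u$ for some $u$ of depth $j$, and $k=|A|/2\le\pi_j$. The inequality holds, with equality only when $k=\pi_j$, that is, when $A=P_u$.

If two of these pairs contain free bits, then $k\le|A\cap D_j|\le|A|/4$. If exactly one does, then $|A\cap D_j|\le|A|/2$, and $k\ge3$ forces a free bit after the first $j$ pairs. Flipping that bit preserves $A\cap D_j$ and changes parity, so again $k\le|A|/4$. In both cases the left-hand side exceeds $2k$. ∎

Let $T$ have cost at most $B$. It classifies all anchors and probes correctly, because each has $B+1$ copies.

Consider the nodes of $T$ reached by anchors. The addresses of the anchors reaching such a node $v$ form a subcube $A_v$. At a leaf, this subcube is a single address, since a larger one contains both parities. So these nodes include exactly $2^a-1$ address splits.

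**Charging cell splits.** Suppose such a node $v$ splits on a cell $c$. Every toll $(\alpha,e_c)$ with $\alpha\in A_v$ enters the subtree for outcome $1$. Charge $v$ for its own split, for the $t$ splits of that subtree, and for the errors on these tolls. Different nodes are charged for disjoint sets of splits and errors.

A leaf that receives at least two of these tolls receives a subcube of them, and misclassifies half. If $t=0$, there are at least $\lfloor|A_v|/2\rfloor$ errors. If $t\ge1$, at most $t+1$ leaves receive a single toll, so the subtree costs at least
$$2t+(|A_v|-t-1)/2\ge|A_v|/2.$$
Hence the charge of $v$ is at least $2+\lfloor|A_v|/2\rfloor$.

**Summing the charges.** Let $\alpha$ be even with owner $u$. The cells tested on the path of its anchor form a hitting set of $\mathcal F_u$, since otherwise a probe of class $1$ would reach the anchor's leaf. This path therefore tests at least $2\beta|u|$ cells.

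Say that a cell split has *rank* $i$ if it is the $i$th cell split on an anchor's path. For $2\beta(j-1)<i\le2\beta j$, the subcubes of the splits of rank $i$ are disjoint and cover all $2^j\pi_j$ even addresses of $D_j$. By Lemma 9, their charges sum to at least $2^j(\pi_j+2)$.

Summing over ranks and adding the address splits gives cost at least $B$. So every inequality is an equality. No split has rank above $2\beta r$, and for $2\beta(j-1)<i\le2\beta j$ the subcubes of rank $i$ are exactly the sets $P_u$ with $|u|=j$.

**Recovering the sets.** For $|u|=j\ge1$, let $W_u$ be the set of cells tested up to and including the split of rank $2\beta j$ with subcube $P_u$. At the root, let $W_u=\emptyset$. Then $|W_u|=2\beta|u|$.

If $v$ is a child of $u$, an anchor with address in $P_v$ passes through both defining splits. So $W_u\subseteq W_v$.

An even address owned by $u$ lies in no subcube of higher rank. Its anchor's path therefore tests exactly the cells of $W_u$, so $W_u$ is a hitting set of $\mathcal F_u$. By Lemma 8, $\varphi$ is satisfiable.

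Finally, $q\log\log n=O(w\log L)$. A polynomial-memory algorithm with running time $(\log n)^{o(q)}\mathrm{poly}(n,q)$ would thus decide the formula in polynomial memory and time $2^{o(w\log L)}\mathrm{poly}(L)$. ∎
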